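# Maximally Violated Cuts in Fixed Dimension: An Infinite Run in the Plane and Undecidability in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Bockmayr and Eisenbrand showed how to compute, in polynomial time, a Gomory-Chvátal cut of a simplicial cone whose violation at the apex is as large as possible. We study the cutting plane method that adds, in every round, such a cut for the cone of an optimal basis. We give a quadrilateral in the unit square on which it never stops. In dimension three it is undecidable whether it stops, even for a one-parameter family of polytopes in the unit cube with empty elementary closure. In both constructions the optimal basis and the maximally violated cut are unique in every round, so tie-breaking cannot help.

The failure depends on exact maximality. For polytopes in $[0,1]^n$ under lexicographic optimization, if cuts of violation at least $1-1/K$ are also admitted, a polynomial-time selection rule stops after at most $(K^2+K+1)^n$ cuts.

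## 1 Introduction

A pure cutting plane method solves an integer program through a sequence of linear programs, each obtained from the last by cutting off a fractional optimum. Gomory (1963) proved that a lexicographic choice of vertices and cuts makes this process finite. An optimal basis of determinant $d$ offers a whole group of $d$ cuts, and it is natural to hope that the most violated one would do at least as well as Gomory's choice.

Fixed dimension is where this hope looks best founded. The *elementary closure* $P'$ of a rational polyhedron $P$ consists of the points that satisfy all its Gomory-Chvátal cuts. If $P$ has no integer point, then a number of closure operations depending only on the dimension makes it empty (Cook, Coullard & Turán 1987). Bockmayr & Eisenbrand (1999), motivated by the search for a polynomial cutting plane algorithm, proved that $P'$ can be computed in polynomial time in fixed dimension. They also singled out cuts that can be found in polynomial time in any dimension: the cuts of a simplicial cone that are *maximally violated* by its apex. These are related to the maximally violated mod-$k$ cuts of Caprara, Fischetti & Letchford (2000). We ask whether these cuts, taken at optimal vertices, can replace the whole closure.

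Some negative evidence is known. Aliev & Letchford (2014) tested the rule that maximizes the violation over the multiples of a tableau row, and found it weaker than rules that also keep the multipliers small. Zanette, Fischetti & Balas (2011) document how poorly Gomory's method can perform without lexicography. Proofs of nonconvergence exist for Dantzig's cuts (Gomory & Hoffman 1963), for the rudimentary primal algorithm (Mathis 1971), and for split cuts with a continuous variable (Cook, Kannan & Schrijver 1990). Closest to our planar result is an example of Basu, Conforti, Di Summa & Jiang (2021, Remark 19 of the arXiv version). There, a variant of their split cut algorithm runs forever while a parameter roughly doubles at each step. None of these proofs concerns the maximum of the violation over the whole group of cuts.

This paper has three results.

- Section 3 gives a system of four inequalities in two variables on which the method of maximally violated cuts never stops.
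- Section 4 contains the main result: with three variables, termination of the method is undecidable. The polytopes lie in the unit cube, have a fixed number of inequalities, and are refuted by two Gomory-Chvátal cuts. Even on those inputs where the method stops, no computable function bounds the number of rounds.
- Section 5 shows that exact maximality is responsible. In the unit cube, under lexicographic optimization, admitting violations of at least $1-1/K$ allows a bound on the number of rounds that depends only on $K$ and the dimension.

The negative results concern cuts taken from an optimal basis and added without further strengthening. We do not know whether termination is decidable in the plane.

## 2 Notation and definitions

A *form* is an affine function on $\mathbb R^n$. It is *integral* if its coefficients and its constant term are integers. We write constraints as $a\ge 0$, where $a$ is an integral form.

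Let $a_1,\dots,a_n$ be integral forms with independent linear parts. They define a *simplicial cone* with an apex $v$. Let $d$ be the absolute value of the determinant of the linear parts. A *cut* of the cone is an integral form

$$c=\lambda_1a_1+\dots+\lambda_na_n-\varphi,\qquad \lambda\in[0,1)^n,\quad \varphi\in[0,1).$$

The inequality $c\ge0$ is the Gomory-Chvátal cut with multipliers $\lambda$. Its *violation* is $\varphi=-c(v)$, a multiple of $1/d$.

The *method of maximally violated cuts*, or *the method* for short, maximizes a distinguished variable $y$ over the current polytope. It stops if the polytope is empty or the optimal vertex is integral. Otherwise it performs a *round*: it takes the cone of an optimal basis and adds a cut of that cone with the largest violation.

A round is *forced* if the optimum is unique, exactly $n$ constraints are tight there, and their cone has only one cut of largest violation.

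**Proposition 1.** *Let $v$ be a feasible point at which exactly the constraints $a_1,\dots,a_n$ are tight. Suppose that they define a simplicial cone of determinant $d$, and that $y(v)-y$ is a combination of them with positive coefficients. Suppose that*

$$c=\sum_i\lambda_ia_i-\Big(1-\frac1d\Big),\qquad 0<\lambda_i<1, \tag{1}$$

*is integral. Then the method performs a forced round and adds $c$.*

*Proof.* The point $v$ is the unique optimum. The vectors $\lambda$ for which $\sum\lambda_ia_i$ has an integral linear part form, modulo $\mathbb Z^n$, a group of order $d$. Its elements correspond to the cuts. By (1) the group is nontrivial, so $d>1$. Hence $c(v)$ is not an integer and $v$ is not integral.

The violation is a homomorphism from this group to $\frac1d\mathbb Z/\mathbb Z$. By (1) it is onto, hence bijective. So $c$ is the only cut with the largest possible violation $1-1/d$. $\square$

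All rounds in Sections 3 and 4 are of this kind. In the notation of Bockmayr & Eisenbrand, $\nu_{\max}=d-1$ and the face $F$ of maximally violated cuts is a single point. Their choice of a permutation, and their local search on $F$, therefore have no effect on these runs.

## 3 An infinite run in the plane

For a positive integer $N$, consider the forms

$$\begin{aligned}
g&=1110-1200x+319y, & g'&=38x-19-15y,\\
f_1[N]&=2+x-117Ny, & f_2[N]&=4-3x-(89N-1)y,\\
f_3[N]&=4-2x-(162N-1)y,\quad & f_4[N]&=3x-(135N+1)y.
\end{aligned}$$

The following four rounds make up *phase $N$*. In each line, identity (1) and the coordinates of the apex $v$ are checked by expanding. We omit the argument $N$ where it is unchanged.

| Round | Tight forms | $d$ | $d\,v$ | Cut | $d\,\lambda$ |
|---|---|---|---|---|---|
| 1 | $f_1,\ g$ | $140400N-319$ | $(129870N+638,\ 3510)$ | $f_2$ | $(106800N-243,\ 440N-1)$ |
| 2 | $f_1,\ f_2$ | $440N-1$ | $(290N+2,\ 10)$ | $f_3$ | $(308N-1,\ 396N-1)$ |
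| 3 | $f_3,\ g'$ | $6156N-8$ | $(3078N+41,\ 114)$ | $f_4$ | $(5130N-7,\ 756N-1)$ |
| 4 | $f_3,\ f_4$ | $756N-1$ | $(540N+4,\ 12)$ | $f_1[2N]$ | $(567N-1,\ 630N-1)$ |

**Theorem 2.** *Let $P$ be defined by*

$$1200x-319y\le1110,\qquad -38x+15y\le-19,\qquad -x+351y\le2,\qquad y\ge0.$$

*Then $P\subseteq[0,1]^2$ and $P'=\emptyset$, but the method performs infinitely many rounds on $P$, all of them forced.*

*Proof.* The inequalities imply $1/2\le x<1$ and $0\le y<1$. So $x\ge1$ and $x\le0$ are Gomory-Chvátal cuts, and $P'=\emptyset$.

The constraints are $g,g',f_1[3],y\ge0$. We show that the method runs through the phases $N=3,6,12,\dots$. In each line of the table the tight forms have $x$-coefficients of opposite signs. Eliminating $x$ gives a positive combination with $y$-coefficient $-d$. Also $0<\lambda_i<1$. By Proposition 1, it remains to show that all other constraints present are strict.

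For $N\ge3$, the four vertices of phase $N$ have $y>0$ and satisfy the following bounds.

| Round | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x$ lies in | $(0.92,0.93)$ | $(0.65,0.67)$ | $(0.5,0.51)$ | $(0.71,0.72)$ |
| $Ny$ is less than | $0.0251$ | $0.023$ | $0.019$ | $0.016$ |

Hence $g>0$ except in round 1, and $g'>0$ except in round 3. In rounds 3 and 4,

$$f_1[N]>2.5-117\cdot0.019>0,\qquad f_2[N]>4-2.16-89\cdot0.019>0.$$

A vertex of a later phase satisfies either $0.65<x<0.93$ and $Ny<0.0126$, or $0.5<x<0.51$ and $Ny<0.0095$. In both cases the four quantities

$$2+x-117Ny,\qquad 4-3x-89Ny,\qquad 4-2x-162Ny,\qquad 3x-136Ny$$

are positive. They are lower bounds for $f_1[N],\dots,f_4[N]$. $\square$

In every constraint and every cut of this run, the coefficients of $x$ and $y$ are coprime. Dividing by the greatest common divisor and rounding would therefore change nothing.

## 4 Undecidability in dimension three

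We now use variables $(x,y)$ with $x\in\mathbb R^2$. At each optimum, the tight constraints will be the two most recent cuts and one of the original constraints, called a *wall*. The optimum moves down a spiral close to the cylinder $|x|=1$. The walls store the program of a counter machine, and a parameter $N$ in the coefficients of the cuts stores the counters.

We first construct such a run with real coefficients. We then perturb it so that all forms become integral and every cut has violation exactly $1-1/d$.

### 4.1 Counter machines

A *two-counter machine* has finitely many states and instructions. An instruction leads from one state to another. It increments a counter, decrements a counter, does nothing, or is one of the two *tests* "this counter is zero" and "this counter is positive". A test can be executed only if it is true, and a decrement only if the counter is positive.

The machine is *deterministic* if two instructions leave the same state only when they are the two tests of one counter. It is *reversible* if the same holds for instructions entering a state. Morita (1996) proved that deterministic reversible two-counter machines simulate arbitrary deterministic counter machines. For a universal counter machine (Minsky 1961) this gives the following.

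**Theorem 3 (Morita).** *There is a deterministic reversible two-counter machine, with an initial state $i_0$, for which it is undecidable whether the computation from given counter values is finite.*

We fix this machine and make three changes, in order, which preserve these properties.

1. Precede each decrement by the test "positive", using a new intermediate state.
2. Complement each lone outgoing test by the opposite test, leading to a new state.
3. Redirect the tests that enter a state to a new state, from which an idle instruction leads to the old one.

A computation now ends exactly when it reaches a *halting* state, one with no outgoing instruction. Call a state a *fork* if tests leave it, and a *join* if tests enter it. No state is both, and $i_0$ is not a join.

As in the work of Minsky (1961) and Conway (1972), we store the counters in exponents. Let $p\ge3$, let $q=p^2-1$, and let $R>q$ satisfy $R\equiv1\pmod{pq}$. These integers are chosen in Proposition 4. A *code* of the counter values $(k_1,k_2)$ is a number

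$$N=p^{k_1}q^{k_2}R^t,\qquad t\ge0.$$

For a fork or join $i$, put $\tau_i=1/p$ if the first counter is tested and $\tau_i=1/q$ otherwise. If the tested counter is positive, then $\tau_iN\equiv0\pmod 1$. If it is zero, then $\tau_iN\equiv\pm1/p$ for the first counter, and $\tau_iN\equiv 1/q$ or $p/q$ for the second.

We replace the instructions by *arcs*, each with an *offset* $\delta$ and a *multiplier* $\mu>1$.

- An instruction other than a test gives one arc, with $\delta=0$ and the appropriate $\mu\in\{R,pR,qR,R/p,R/q\}$.
- A test gives one arc for each of the residues $\delta$ listed above for its outcome, with $\mu=R$.

Always $|\delta|\le2/p$. Distinct arcs with the same tail, or with the same head, have distinct offsets.

From a non-halting state $i$ with code $N$, the machine follows the only outgoing arc or, at a fork, the arc with $\delta\equiv\tau_iN\pmod1$. The new code is $\mu N$. If the head $i'$ is a join, then also $\tau_{i'}\mu N\equiv\delta\pmod 1$.

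### 4.2 A run with real coefficients

One step of the machine will take $L\ge6$ rounds. We introduce *basic forms* $a_i,b_i,c_i$ for each state $i$, and $f_{\alpha,2},\dots,f_{\alpha,L-2}$ for each arc $\alpha$. Each basic form $f$ depends on the parameter as

$$f[N]=j_f(x)+(\gamma_f-\kappa_fN)\,y,$$

where $j_f$ is a form in $x$ alone. To an arc $\alpha$ from $i$ to $i'$, with offset $\delta$ and multiplier $\mu$, belongs the sequence

$$\begin{aligned}
&f_0=b_i[N],\qquad f_1=c_i[N]+\delta a_i[N],\qquad f_t=f_{\alpha,t}[N]\quad(2\le t\le L-2),\\
&f_{L-1}=a_{i'}[\mu N]+\delta b_{i'}[\mu N],\qquad f_L=b_{i'}[\mu N].
\end{aligned}\tag{2}$$

The rounds take place at *stations*. A station has one or more *triples* $(a,b,c)$, in which $a$ and $b$ are meant to be tight and $c$ is meant to be the next cut.

- Each pair $(\alpha,t)$ with $1\le t\le L-1$ is a station. Its only triple, called its *main* triple, is $(f_{t-1},f_t,f_{t+1})$.
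- Each state $i$ is a station with main triple $(a_i,b_i,c_i)$. A fork also has the triples $(a_i,b_i,c_i+\delta a_i)$ for its outgoing offsets. A join also has the triples $(a_i+\delta b_i,b_i,c_i)$ for its incoming offsets.

The *sketch* of these data is obtained by setting $N=1$ and all $\gamma_f=0$. It is the limit of the data as $N\to\infty$, if heights are measured in units of $1/N$.

A sketch, together with a form $\bar g_s$ in $x$ for each station $s$, is *good* if the following conditions hold. The first three are required for every triple $(a,b,c)$ of every station $s$.

i. The linear parts of $a,b,c$ are independent. The point $v_s=(u_s,y_s)$ with $a=b=c+1=0$ satisfies $|u_s|<1.1$ and $y_s>0$. Moreover $\bar g_s(u_s)=0$, and $\bar g_{s'}(u_s)>0$ for $s'\ne s$.

ii. We have $c+1=\theta_1a+\theta_2b+\theta_3\bar g_s$ with $0<\theta_1,\theta_2<1$ and $\theta_3>0$. The form $y_s-y$ is a combination of $a,b,\bar g_s$ with positive coefficients.

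iii. We have $a>0$ whenever $|x|\le1.1$ and $0\le y\le\frac67y_s$.

iv. For each arc $\alpha$ from $i$ to $i'$, each term of the sequence $y_i,\,y_{\alpha,1},\dots,y_{\alpha,L-1},\,y_{i'}/\mu$ after the first is less than $\frac67$ of its predecessor.

v. All $\kappa_f$ are positive. If $i$ is halting, then $j_{c_i}<0$ for $|x|\le3$.

All triples of a station give the same point $v_s$. By i and ii, the forms $a,b,\bar g_s$ are a basis of the forms vanishing at $v_s$. It follows that goodness survives small changes of the $j_f$ and $\kappa_f$, provided that each $\bar g_s$ is replaced by a nearby form vanishing at the new $u_s$. It also survives a positive scaling of any $\bar g_s$, and a common positive scaling of all $\kappa_f$.

**Proposition 4.** *For suitable $p$, $L$ and $R$ there is a good sketch.*

*Proof.* A *screw* is a map $(x,y)\mapsto(\omega x,\rho y)$, where $\omega$ is a rotation and $\rho>0$. Conditions ii and iii are invariant under screws.

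*The model.* Let $T$ be the screw with $\rho=5/6$ and $\omega(1,0)=(-4/5,3/5)$. Define

$$v^t=T^t(1,0,1),\qquad F=\tfrac1{39}(80+10x_1+5x_2-90y),\qquad F_t=F\circ T^{-t}.$$

Then

$$39F_{-1}=80-5x_1-10x_2-75y,\qquad 39F_1=80-11x_1+2x_2-108y.$$

The form $F$ takes the values $-1,0,0$ at $v^{-1},v^0,v^1$. The linear parts of $F_{-1},F_0,1-x_1$ are independent, and

$$\begin{aligned}
F_1+1&=\tfrac{24}{85}F_{-1}+\tfrac{82}{85}F_0+\tfrac{109}{221}(1-x_1),\\
255(1-y)&=39F_{-1}+78F_0+15(1-x_1).
\end{aligned}\tag{3}$$

So the triple $(F_{-1},F_0,F_1)$, with $\bar g=1-x_1$, satisfies ii at $v^0$. It satisfies iii because $80-1.1\sqrt{125}-75\cdot\frac67>3$.

Let $Z$ be the cylinder $|x|=1$. The line $F_{-1}=F_0=0$ crosses $Z$ transversally at $v^0$. By (3), so does the line $F_0=F_1+1=0$.

*The parameters.* Fix a small $\eta>0$. Below, "close" means within a distance that tends to zero with $\eta$, uniformly in all other choices. Take $p>2/\eta$.

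For large $L$, choose $R\equiv1\pmod{pq}$ within a factor of two of $(6/5)^L$. Then $\mu^{1/L}\to6/5$ for every multiplier. We can therefore fix $L$ so large that $R>q$ and every arc $\alpha$ has a screw $T_\alpha$ close to $T$ with $T_\alpha^L(x,y)=(x,y/\mu)$.

*The states.* For each state $i$, obtain $(a_i,b_i,c_i)$ and $v_i$ by rotating $(F_{-1},F_0,F_1)$ and $v^0$ about the $y$-axis through an angle $\psi_i$ with $|\psi_i|<\eta$. If $i$ is halting, replace $c_i$ by $(c_i+1)/10-1$. This keeps the point $v_i$ and condition ii. It gives v, since $(119+3\sqrt{125})/39<10$.

*The arcs.* Consider an arc $\alpha$ from $i$ to $i'$. The forms $f_0,f_1,f_{L-1},f_L$ in (2) are now fixed. We choose points $w_0,\dots,w_L$ of $Z$ such that each $T_\alpha^{-t}w_t$ is close to $v^0$.

- Put $w_0=v_i$ and $w_L=T_\alpha^Lv_{i'}$.
- Take $w_1$ on the line $f_0=f_1=0$, and $w_{L-1}$ on the line $f_{L-1}=f_L+1=0$. Such points exist by transversality, since $|\delta|<\eta$.
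- Choose the other points subject only to $f_1(w_2)=0$ and $f_{L-1}(w_{L-2})=-1$. These two equations just fix heights, so the projections of $w_2,\dots,w_{L-2}$ can vary freely in small arcs of the unit circle.

For $2\le t\le L-2$, let $f_t$ have the same $y$-coefficient as $F\circ T_\alpha^{-t}$, and the values $-1,0,0$ at $w_{t-1},w_t,w_{t+1}$. The projections of $v^{-1},v^0,v^1$ are not collinear. So these conditions determine $f_t$, and $f_t\circ T_\alpha^t$ is close to $F$. The latter also holds for $t=0,1,L-1,L$.

Thus $v_{\alpha,t}=w_t$. Apart from the change at halting states, every triple is, up to a screw, close to the model triple. Put $\bar g_s=1-u_s^Tx$. For small $\eta$, all conditions now hold provided that the points $u_s$ are distinct.

*Distinctness.* Attach to a state $i$ the point $u_i$, the points $u_{\alpha,1}$ of its outgoing arcs, and the points $u_{\alpha,L-1}$ of its incoming arcs. These three groups are close to three different points of the circle.

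If two outgoing arcs had the same $u_{\alpha,1}$, then $b_i=0$ would give them the same $w_1$. Their offsets differ, so $a_i(w_1)=0$, contrary to iii. For an incoming arc, the equations $b_i=-1$ and $a_i+\delta b_i=0$ show that $u_{\alpha,L-1}$ determines $\delta$. So the points attached to $i$ are distinct.

They rotate rigidly with $\psi_i$, and generic angles separate the points attached to different states. The remaining points are free to avoid all coincidences. $\square$

### 4.3 Making the run integral

The following lemma is of a well-known kind; compare the sieve of Ekedahl (1991). We include a short proof.

**Lemma 5.** *Let $\Delta_1,G_1,\dots,\Delta_k,G_k$ be nonconstant homogeneous integer polynomials such that, for each $s$, $\Delta_s$ and $G_s$ have no common nonconstant factor. Suppose that no prime divides all values of $\Delta=\prod\Delta_s$. Then every nonempty open cone contains arbitrarily large integer points at which $\gcd(\Delta_s,G_s)=1$ for all $s$.*

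*Proof.* Take an integer point $D$ of the cone at which none of the polynomials vanishes. The polynomials $\Delta_s(X+tD)$ and $G_s(X+tD)$ are coprime and have constant leading coefficients in $t$. So their resultant $r_s(X)$ with respect to $t$ is a nonzero polynomial.

By the Chinese remainder theorem, $\Delta(X)$ is coprime to $\Delta(D)\cdot(\deg\Delta)!$ on a whole residue class of integer points $X$. Choose $X$ in this class with all $r_s(X)\ne0$.

For each prime $\ell$ there is now a $t$ with $\ell\nmid\Delta(X+tD)$. If $\ell$ divides $\Delta(D)\cdot(\deg\Delta)!$, take $t=0$. Otherwise this polynomial in $t$ is nonzero modulo $\ell$ and has degree less than $\ell$.

Hence there are arbitrarily large $t$ for which $\Delta(X+tD)$ is coprime to $\prod r_s(X)$. For large $t$ the point $X+tD$ lies in the cone. Since $\gcd(\Delta_s,G_s)$ at this point divides $r_s(X)$, it equals one. $\square$

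We are free to choose which forms in $x$ count as integral. Let $\Lambda$ be a lattice of rank three of such forms, in which the constant $1$ is primitive. It has a basis $1,\xi_1,\xi_2$. In the variables $\xi_1,\xi_2,y$, the integral forms are exactly those of $\Lambda+\mathbb Zy$. We use "integral" in this sense for the rest of the section.

Given a basis of $\Lambda$, let $(a,b,c)$ be the main triple of a station $s$. We write the coefficients of $a$, $b$ and $c+1$ as the rows of a $3\times4$ matrix

$$W_s[N]=(M_s\mid\gamma_s-N\kappa_s),$$

whose last column holds the coefficients of $y$.

**Proposition 6.** *There are such a lattice $\Lambda$, generated by forms as small as we please, and data $j_f\in\Lambda$, $\kappa_f\in\mathbb Q$, $\gamma_f\in\mathbb Z$ with a good sketch, such that the following hold.*

*(a) For integer $N$, the form $b_i[N]$ is integral. So is $a_i[N]$ unless $i$ is a join, and so is $c_i[N]$ unless $i$ is a fork. The forms (2) are integral whenever the machine follows $\alpha$ with code $N$.*

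*(b) Each $M_s$ is a nonsingular integer matrix, and the primitive integer vector $\hat\kappa_s$ on the ray of $\kappa_s$ lies in $M_s\mathbb Z^3$.*

*(c) For each $s$ there is an integer $N_s$ such that $W_s[N_s]$ is integral and has rank three modulo every prime.*

*Proof.* Put $H=6pq$, so that $H\delta\in6\mathbb Z$ for every offset. At a fork, call $a_i$ *marked* and $c_i$ its *partner*. At a join, call $b_i$ marked and $a_i$ its partner.

*Step 1: the lattice and the forms $j_f$.* Identify forms in $x$ with vectors of $\mathbb R^3$, the constant term last. Introduce an unknown vector $e$, standing for the form $1$, and an unknown vector $z_f$ for each basic form. Put $j_f=Hz_f$ if $f$ is marked, and $j_f=z_f$ otherwise.

The rows of $M_s$ are then three independent integer combinations of the unknown vectors, and only the third involves $e$. At most one of the first two rows belongs to a marked form. If one does, call $s$ *marked* and put $\Delta_s=\det M_s/H$. Otherwise put $\Delta_s=\det M_s$.

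After a linear change of variables, $\Delta_s$ is a generic determinant, so it is an irreducible cubic over $\mathbb Q$. If $\Delta_s$ and $\Delta_{s'}$ were proportional, the Cauchy-Binet formula would show that their rows span the same space of combinations. The first two rows, which span the part free of $e$, would then also have equal spans. By (2) and the distinctness of the offsets at a fork, this happens only for $s=s'$.

Hence $\Delta_s$ has no nonconstant factor in common with

$$G_s=HR\cdot\prod_{s'\ne s}\Delta_{s'}\cdot\prod(\text{all }2\times2\text{ minors of }M_s).$$

We apply Lemma 5 to the pairs $(\Delta_s,G_s)$ and to the pair of coordinates $(e_3,e_1)$.

To check its last hypothesis, work modulo a prime $\ell$. Take $e=(0,0,1)$ and give every $z_f$ third coordinate zero. Then $\Delta_s$ is the determinant of the two plane vectors in the first two rows, a marked form being represented by $z_f$. At each state choose

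$$z_{a_i}=(1,0),\qquad z_{b_i}=(0,1),\qquad z_{c_i}=(\zeta,0),$$

with $\zeta+H\delta\neq0$ for all outgoing offsets. For $\ell\le3$ take $\zeta=1$. For $\ell\ge5$, at most three values of $\zeta$ are excluded.

Along an arc, $f_0$ and $f_1$ now have independent vectors, and $f_{L-1}$ has a nonzero vector. The plane over $\mathbb Z_\ell$ has at least three directions. So we can choose the vectors of $f_2,\dots,f_{L-2}$ with any two consecutive vectors of the sequence $f_0,\dots,f_{L-1}$ independent. All $\Delta_s$ are then nonzero, as required.

The lemma gives integer vectors $e,z_f$ with these properties:

- The vector $e$ is primitive.
- The numbers $\Delta_s$ are pairwise coprime. Each is coprime to $HR$ and to the $2\times2$ minors of $M_s$. In particular it is odd and nonzero.
- For some $\sigma$ as large as we please, $e/\sigma$ and $j_f/\sigma$ are as close as we please to $1$ and to the forms of Proposition 4.

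Choose a linear map $\Phi$ with $\Phi(e)=1$ and $\sigma\Phi$ close to the identity. Put $\Lambda=\Phi(\mathbb Z^3)$ and replace each $j_f$ by $\Phi(j_f)$. The sketch remains good. In the basis of $\Lambda$ given by $\Phi$, the matrices $M_s$ are unchanged.

*Step 2: the coefficients of $y$.* We require:

- $\kappa_f\equiv0$ and $\gamma_f\equiv1\pmod H$ if $f$ is marked;
- $\kappa_f\in\tau_i+\mathbb Z$ if $f$ is the partner at state $i$;
- $\kappa_f\equiv1\pmod H$ for every other basic form.

For each station, let $\nu=(\nu_1,\nu_2,\nu_3)$ be the first row of the adjugate of $M_s$. Its entries are units modulo $\Delta_s$. We also require

$$\kappa_s\equiv(\nu_1^{-1},\nu_2^{-1},-2\nu_3^{-1})^T,\qquad \gamma_s\equiv(\nu_1^{-1},0,0)^T\pmod{\Delta_s}. \tag{4}$$

These congruences make sense, since all multipliers and all denominators are units modulo $\Delta_s$.

For a single $s$ they are solvable. Indeed, the triple consists of three distinct basic forms at parameter $N$ or $\mu N$, except that a partner may have a multiple of its marked form added to it. So we can fix the residues of the marked forms first and then those of the others. The Chinese remainder theorem now satisfies all requirements together.

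The admissible vectors $(\kappa_f)$ contain a coset of a lattice of full rank. We can thus choose one whose direction is as close as we please to that of Proposition 4. The sketch remains good.

*Step 3: verification.* Only partners have nonintegral $\kappa_f$. For integer $N$, a marked form is congruent to $y$ modulo $H$. So a partner plus $\delta$ times its marked form differs from $(\delta-\tau_iN)y$ by an integral form. This proves (a).

It also shows that $W_s[N_s]$ is integral for the following choice of $N_s$. If $s$ lies on an arc with $\delta\ne0$ and tail $i$, take $N_s=\delta/\tau_i$. Otherwise take $N_s=0$.

Fix a station $s$ and a prime $\ell$. We must show that $W_s[N_s]$ has rank three modulo $\ell$, and that $\ell$ divides no denominator of $M_s^{-1}\hat\kappa_s$. Both are clear if $\ell\nmid\det M_s$. Two cases remain.

Suppose that $\ell\mid\Delta_s$. Modulo $\ell$, the matrix $M_s$ has rank two and $\nu M_s=0$, whereas $\nu(\gamma_s-N_s\kappa_s)=1$ by (4). So the rank is three.

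Over the $\ell$-adic integers, the column span of $M_s$ is contained in $\{z\mid\nu z\equiv0\bmod\Delta_s\}$. The two lattices have the same index, so they are equal. By (4), $\kappa_s$ belongs to this lattice and its entries are units. Hence $\hat\kappa_s$ is a unit multiple of $\kappa_s$ and belongs to it too.

Suppose that $s$ is marked and $\ell\mid H$. Dividing the marked row of $M_s$ by $H$ gives a matrix that is invertible modulo $\ell$. The marked row of $W_s[N_s]$ is $(0,0,0,1)$ modulo $\ell$. So the rank is again three.

The triple contains both $a_i$ and $b_i$ of a fork, or both $b_i$ and $c_i$ of a join, at the same parameter. By Step 2, the marked entry of $\kappa_s$ is therefore $H$ times an $\ell$-adic integer times another entry. The same is true of $\hat\kappa_s$. Hence $M_s^{-1}\hat\kappa_s$ is $\ell$-adically integral. $\square$

Properties (b) and (c) are what we need to fit one wall to all values of $N$ at once.

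**Proposition 7.** *There are integral forms $g_s$, independent of $N$, whose parts in $x$ can serve as the $\bar g_s$ of the good sketch, with $\theta_3<1$ in condition ii. They can be chosen so that, for all large $N$ and every integral triple $(a,b,c)$ of $s$, the form $c$ has the value $-1+1/d$ at the apex of the cone of $a,b,g_s$. Here $d$ is the determinant of that cone.*

*Proof.* Fix $s$ and put $U=M_s^{-1}\hat\kappa_s\in\mathbb Z^3$. Evaluation at $u_s$ maps the three rows of $M_s$ to the entries of $y_s\kappa_s$. So a form $j$ in $x$ vanishes at $u_s$ exactly when $jU=0$.

Write $W=W_s[N_s]$, and define $X\in\mathbb Z^4$ by $gX=\det\binom Wg$ for all row vectors $g$. By (c), $X$ is primitive. We have $WX=0$, whereas $W\binom U0=\hat\kappa_s$ is primitive. Thus $X$ and $\binom U0$ are independent modulo every prime. Consequently, for either sign, the system

$$g\tbinom U0=0,\qquad gX=\pm1 \tag{5}$$

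has an integer solution.

The solutions form a coset of a lattice of rank two. Since $X_4=\pm\det M_s\neq0$, this lattice projects injectively into the plane $\{j\mid jU=0\}$. We can therefore choose a solution $g_s$ whose part in $x$ is arbitrarily long and has a direction arbitrarily close to that of $\bar g_s$. The sketch stays good, and $\theta_3$ becomes less than one.

A change of $N$ adds a multiple of $\binom{\hat\kappa_s}0$ to the last column of $\binom{W_s[N]}{g_s}$. By (5), this vector is the combination of the first three columns with coefficients $U$. So the determinant is the same for all $N$. The other triples of $s$ arise from the main one by row operations that also preserve it. Hence $\det(a,b,g_s,c+1)=\pm1$ throughout, with a sign that we may choose.

At the apex $v$,

$$c(v)+1=\frac{\det(a,b,g_s,c+1)}{\det(a,b,g_s,1)}.$$

The denominator has absolute value $d$. For large $N$, its sign is that of the nonzero determinant $\det(a,b,\bar g_s,1)$ in the sketch, which is known before $g_s$ is chosen. We take the sign in (5) that makes the quotient positive. $\square$

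### 4.4 The simulation

**Theorem 8.** *There are matrices $A_0,A_1\in\mathbb Z^{m\times3}$, a vector $\beta\in\mathbb Z^m$, and a decidable set $\mathcal N$ of positive integers with the following properties. For $N\in\mathcal N$, the polytope*

$$P_N=\{z\in\mathbb R^3\mid(A_0+NA_1)z\le\beta\}$$

*lies in $[0,1]^3$ and has empty elementary closure, and every round of the method on $P_N$, maximizing $z_3$, is forced. It is undecidable, given $N\in\mathcal N$, whether the method stops on $P_N$.*

*Proof.* Take $\Lambda$ in Proposition 6 so fine that it contains four forms close to $2\pm x_1$ and $2\pm x_2$. We choose them to be positive for $|x|\le1.1$ and to define a subset of the disc $|x|\le3$.

Let $P_N$ be given by these four constraints, by $y\ge0$, by all walls $g_s\ge0$, and by

$$a_{i_0}[N]\ge0,\qquad b_{i_0}[N]\ge0.$$

All these forms are integral. For large $N$, the last constraint forces $y<1$.

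*Coordinates.* For fine $\Lambda$, there is an $h\in\Lambda$ with $|h-\frac12|<\frac1{10}$ on the disc $|x|\le 3$. Write $h=k\xi_1+k'$ with integers $k\ge1$ and $k'$, where $\xi_1\in\Lambda$ has a gradient that is primitive in the lattice of gradients. On the disc, $\xi_1$ takes no integer value and varies by less than $\frac15$.

Complete $1,\xi_1$ to a basis by a form $\xi_2$ whose gradient has a component of length at most $|\nabla\xi_1|/2$ along $\nabla\xi_1$. The orthogonal component is no longer than the longest gradient among the small generators of $\Lambda$. So $\xi_2$ also varies by less than $\frac15$. If it takes an integer value on the disc, replace it by $\xi_2+h$, which does not.

After subtracting integers, we have $0<\xi_1,\xi_2<1$ on the disc. In the coordinates $z=(\xi_1,\xi_2,y)$, the polytope $P_N$ has the stated form and lies in the unit cube. The cuts $\xi_1\ge1$ and $\xi_1\le0$ show that $P_N'=\emptyset$.

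*One round.* Consider a station $s$ and one of its triples $(a,b,c)$ at parameter $N$. Measure heights in units of $1/N$. As $N\to\infty$, the forms $a,b,c$ and all walls converge to their counterparts in the sketch. So the point $v_s[N]$ where $a=b=g_s=0$ converges to $v_s$. There are finitely many triples, so there is an $N^*$ such that the following hold for all $N\ge N^*$.

- At $v_s[N]$ we have $|x|<1.1$ and $y>0$, and all walls other than $g_s$ are positive.
- The form $y(v_s[N])-y$ is a positive combination of $a,b,g_s$.
- If the triple is integral, then $c$ has the form (1) for the cone of $a,b,g_s$. This follows from Proposition 7, since the multipliers converge to $(\theta_1,\theta_2,\theta_3)\in(0,1)^3$.
- Conditions iii and iv hold for the actual forms and the actual heights. The last point in iv is $v_{i'}[\mu N]$.
- For halting $i$, the form $c_i[N]$ is negative whenever $|x|\le3$ and $y\ge0$.

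Fix $t$ with $R^t\ge N^*$, large enough also for the bound $y<1$ above. Let $\mathcal N=\{p^{k_1}q^{k_2}R^t\mid k_1,k_2\ge0\}$. Codes increase along a computation, so they stay above $N^*$.

*The run.* We claim that the method on $P_N$ follows the computation from $i_0$ with code $N$. When the machine is in state $i$ and takes the arc $\alpha$, the method performs rounds at the stations $i,(\alpha,1),\dots,(\alpha,L-1)$. In them it adds the forms $f_1,\dots,f_L$ of (2) for the current code.

We argue by induction, counting $a_{i_0}[N]$ and $b_{i_0}[N]$ as the first two cuts. Before each round, the two most recent cuts and the claimed next cut are a triple of the current station $s$. They are integral by Proposition 6(a).

Every older cut was the first member of a triple in an earlier round. By iv, the current height is less than $\frac67$ of the height in that round. By iii, that cut is therefore positive at the current point. So the point is feasible, and exactly the two most recent cuts and $g_s$ are tight there. Proposition 1 shows that the round is forced and adds the claimed cut.

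If the computation is infinite, so is the run. If it reaches a halting state $i$, the same argument gives one more forced round, which adds $c_i$ at the current code. This form is negative on the whole polytope, and the method stops. The assertion now follows from Theorem 3. $\square$

**Corollary 9.** *No computable function of the input size bounds the number of rounds of the method on those rational polytopes in $[0,1]^3$ on which it stops, however ties are broken.*

*Proof.* Running the method for that many rounds would decide the problem of Theorem 8. $\square$

The runs in Theorems 2 and 8 are unchanged if cuts are deleted once they become slack, since no such cut is ever tight again.

## 5 Cuts of nearly maximal violation

We now relax the choice of the cut. Fix an integer $K\ge2$, and call a cut of a cone *admissible* if it is maximally violated or has violation at least $1-1/K$.

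In each round we take the lexicographically largest point $v$ of the current polytope, together with a basis whose cone also has $v$ as its lexicographically largest point. If $y$ is listed first, the runs of Sections 3 and 4 already obey this rule. So lexicography alone does not rescue the method. With admissible cuts, however, Gomory's (1963) finiteness argument can be carried out on the grid of Farey fractions.

**Theorem 10.** *Let $P\subseteq[0,1]^n$ be a rational polytope, and let vertices and bases be chosen lexicographically. In each round one can select an admissible cut, in time polynomial in the size of the cone and in $\log K$, so that the process stops after at most $(K^2+K+1)^n$ rounds.*

*Proof.* The fractions of denominator at most $K$ divide $[0,1]$ into at most $K^2+K+1$ points and open intervals. Call a product of $n$ such pieces a *cell*. We select the cut so that no later optimum lies in the cell of $v$.

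If the least common denominator of $v$ is at most $K$, its cell is $\{v\}$. We then take a maximally violated cut, computed as in Bockmayr & Eisenbrand (1999, Theorem 10).

Otherwise, let $i$ be the first index for which $v_1,\dots,v_i$ have least common denominator greater than $K$. Let $D\le K$ be that of $v_1,\dots,v_{i-1}$, with $D=1$ if $i=1$. The number $z=Dv_i$ has denominator greater than $K/D$. So there is a least positive integer $t$ for which some integer $u$ satisfies

$$0<u-tz\le D/K. \tag{6}$$

It is found by an integer program in two variables (Lenstra 1983). The Euclidean algorithm gives integers $h_1,\dots,h_{i-1}$ with $\sum_{k<i}h_kv_k\equiv-u/D\pmod1$. Put $h(x)=\sum_{k<i}h_kx_k+tx_i$. The fractional part of $h(v)$ is

$$\varphi=1-(u-tz)/D\ge1-1/K.$$

Write $h(v)-h=\sum_k\alpha_ka_k$ in terms of the basis. Then $\sum_k(\alpha_k-\lfloor\alpha_k\rfloor)a_k-\varphi$ is an admissible cut, and we select it.

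Let $x$ be a point of the cone that satisfies this cut and agrees with $v$ in the first $i-1$ coordinates. All extreme rays of the cone are lexicographically negative. So $x-v$ uses only rays whose first $i-1$ coordinates vanish, and for these rays $\alpha_k\ge0$. The cut then gives $t(v_i-x_i)\ge\varphi$, and hence

$$x_i\le\frac{u-D}{Dt}\le\frac{u-1}{Dt}.$$

Every point in the cell of $v$ agrees with $v$ in the first $i-1$ coordinates. It therefore suffices to find a fraction of denominator at most $K$ in the interval $[\frac{u-1}{Dt},v_i)$. If $t=1$, take $(u-1)/D$, which is less than $v_i$ because $z$ is not an integer.

If $t>1$, then $u$ and $t$ are coprime by minimality. Choose integers $r,s$ with $us-tr=1$ and $0<s<t$. Then

$$\frac{u-1}t\le\frac rs<\frac ut.$$

If $z<r/s$, the pair $(r,s)$ would satisfy (6) in place of $(u,t)$. If $z=r/s$, the pair $(u-r,t-s)$ would. Both contradict minimality, so $z>r/s$.

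Now $(u-r)-(t-s)z$ is positive, and minimality gives

$$\frac DK<(u-r)-(t-s)z<(u-r)-(t-s)\frac rs=\frac1s.$$

Thus $Ds<K$, and $r/(Ds)$ is the required fraction. $\square$

**Remark 11.** The bound must grow with $K$, already for a single polygon. In the run of Theorem 2, every cut other than the maximally violated one has violation at most $1-2/d$. As long as $d\le K$, only one cut is admissible. Since $d$ is $O(2^k)$ in the $k$-th phase, every choice of admissible cuts needs $\Omega(\log K)$ rounds on that polygon when $y$ is listed first.

## References

Aliev, I. & Letchford, A. N. (2014), 'Iterated Chvátal-Gomory cuts and the geometry of numbers', *SIAM J. Optim.* **24**, 1294–1312. arXiv:1306.6031.

Basu, A., Conforti, M., Di Summa, M. & Jiang, H. (2021), 'Split cuts in the plane', *SIAM J. Optim.* **31**, 331–347. arXiv:2003.05022.

Bockmayr, A. & Eisenbrand, F. (1999), Cutting planes and the elementary closure in fixed dimension, Report MPI-I-99-2-008, Max-Planck-Institut für Informatik.

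Caprara, A., Fischetti, M. & Letchford, A. N. (2000), 'On the separation of maximally violated mod-k cuts', *Mathematical Programming* **87**, 37–56.

Conway, J. H. (1972), Unpredictable iterations, *in* 'Proceedings of the 1972 Number Theory Conference', University of Colorado, pp. 49–52.

Cook, W., Coullard, C. R. & Turán, G. (1987), 'On the complexity of cutting-plane proofs', *Discrete Applied Mathematics* **18**, 25–38.

Cook, W., Kannan, R. & Schrijver, A. (1990), 'Chvátal closures for mixed integer programming problems', *Mathematical Programming* **47**, 155–174.

Ekedahl, T. (1991), 'An infinite version of the Chinese remainder theorem', *Comment. Math. Univ. St. Pauli* **40**, 53–59.

Gomory, R. E. (1963), An algorithm for integer solutions to linear programs, *in* R. L. Graves & P. Wolfe, eds, 'Recent Advances in Mathematical Programming', McGraw-Hill, pp. 269–302.

Gomory, R. E. & Hoffman, A. J. (1963), 'On the convergence of an integer-programming process', *Naval Research Logistics Quarterly* **10**, 121–123.

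Lenstra, H. W. (1983), 'Integer programming with a fixed number of variables', *Mathematics of Operations Research* **8**, 538–548.

Mathis, S. J. (1971), 'A counterexample to the rudimentary primal integer programming algorithm', *Operations Research* **19**, 1518–1522.

Minsky, M. L. (1961), 'Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines', *Annals of Mathematics* **74**, 437–455.

Morita, K. (1996), 'Universality of a reversible two-counter machine', *Theoretical Computer Science* **168**, 303–320.

Zanette, A., Fischetti, M. & Balas, E. (2011), 'Lexicography and degeneracy: can a pure cutting plane algorithm work?', *Mathematical Programming* **130**, 153–176.
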